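# A Square-Root Law for Strategy-Proof Double Auctions with Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the double auction with budget constraints of Özer (2019), traders finance purchases from their own sales, subject to spending limits. This study determines, up to logarithmic factors, how close to the core such a market can come when truthful bidding must be optimal. Mechanisms may be randomized, but must be individually rational ex post and strategy-proof in the sense of stochastic dominance. Values and bundle sizes are bounded, and the loss is the largest amount that a coalition could save by trading on its own. With $n$ traders and $m$ kinds of goods, where $4\le m\le cn$ for a small constant $c$, every mechanism loses $\Omega(\sqrt{nm})$ in some market. For fixed $m$, a prior-free mechanism that needs no outside goods or money loses $O(\sqrt n\log^3 n)$ in every market. If the market maker can buy new copies of the goods and holds a constant amount of cash, the loss is $O(\sqrt{nm}\log^{3/2}n)$ for all $m\le n$. The optimal rate is also shown to be $\sqrt n$, up to logarithmic factors, for exchange economies with bounded trades and any fixed number $d\ge2$ of commodities.

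**Keywords:** Double Auction; Budget Constraint; Secondhand Market; Strategy-Proofness; Core; Rate of Convergence.

## 1 Introduction

Many participants in a secondhand market can buy only if they also sell. The Double Auction with Budget Constraints (DABC) model of Özer (2019) is designed for them. Each trader submits asks, bids on substitutable goods, and a limit on her net spending.

The DABC pricing rule can be manipulated. Özer suggests that this matters little in a large market, citing the fast convergence of the single-good $k$-double auction, and leaves an economic analysis for future work. Spending limits, however, create income effects, which the single-good theory excludes. It is therefore natural to ask how fast any truthful version of this market can approach the competitive outcome.

This study answers the question in terms of the core. For a fixed number $m\ge4$ of kinds of goods, the best worst-case loss per trader is $n^{-1/2}$, up to logarithmic factors. When new copies can be bought and a small cash float is available, it is $(m/n)^{1/2}$, so that the relevant size of the market is the number of traders per kind. The same rate in $n$ holds for general exchange economies with bounded trades.

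The central result is the lower bound. It covers every strategy-proof, individually rational mechanism, whether or not it is anonymous or uses prices. For DABC markets it needs only Özer's bidding language, and it holds even if endowments and limits are public. For exchange economies it holds with two commodities and continuous, convex, monotone preferences.

Section 2 reviews earlier work. Section 3 defines the models and states the theorems. Section 4 proves the lower bounds. Section 5 develops the components of the mechanisms, and Section 6 proves their guarantees. Section 7 concludes.

## 2 A Brief Review of Strategy-Proof Exchange

For one good and quasi-linear traders, Rustichini et al. (1994) bound the inefficiency of the $k$-double auction, and McAfee (1992) obtains dominant strategies by giving up at most one trade. Segal-Halevi et al. (2018a,b) obtain truthful, asymptotically efficient auctions for several units and several kinds, with losses of square-root type. Their mechanism for several kinds requires gross substitutes, separate buyers and sellers, single-kind sellers, and unlimited money. With budgets, Dobzinski et al. (2012) prove an impossibility for exact efficiency, and Zheng et al. (2024) approximate a liquid-welfare benchmark in an exchange market.

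For exchange economies, the conflict between incentives and efficiency goes back to Hurwicz (1972). Barberà and Jackson (1995) show that it persists in large economies for deterministic rules satisfying further axioms, including anonymity and non-bossiness. Córdoba and Hammond (1998) and Kovalenkov (2002) approach Walrasian outcomes by relaxing exact incentives or exact balance. Hashimoto (2018) keeps both exact when the goods belong to the designer. These works do not determine the best rate under exact incentives and exact feasibility when the traders own the goods.

Several ideas used below are borrowed:

- The loss measure follows Debreu (1951) and Shapley and Shubik (1966). Lemma 1 adapts the argument of Anderson (1978).
- The lower bound combines the outline of Roth's (1982) impossibility proof for stable matching with an observation of Gibbard (1977): rearranging low-ranked outcomes cannot change the probability of the high-ranked ones.
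- The mechanisms use random sampling (Goldberg et al., 2006), the exponential mechanism (McSherry and Talwar, 2007), and prices computed from the other traders' reports (Kovalenkov, 2002). Kannan et al. (2018) previously applied differential privacy to exchange.

## 3 Formulation of the Models

There are $n\ge2$ traders. We write $\mathbf 1$ for the all-ones vector, $a^+=\max(a,0)$, $a^-=(-a)^+$, and $[a]=\min(a^+,1)$.

### 3.1 DABC Markets

There are $m$ kinds of indivisible goods. A *bundle* is a vector in $\mathbb Z_+^m$ with at most $s$ units. Trader $i$ has an endowment bundle $\omega_i$, a spending limit $l_i\in[0,\infty]$, and a valuation $v_i$ on bundles whose marginal values lie in $[0,1]$.

A *trade* $y=(z,-t)$ consists of a net purchase $z$ and a payment $t$, so there are $d=m+1$ commodities. Its utility is
$$u_i(y)=v_i(\omega_i+z)-v_i(\omega_i)-t$$
if $\omega_i+z$ is a bundle and $t\le l_i$, and $-\infty$ otherwise.

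Asks and bids define such valuations. A bid $\{j:a,\ j':a'\}$ requests one unit, worth $a$ if it is of kind $j$ and $a'$ if it is of kind $j'$. An ask $a$ on an owned unit of kind $j$ acts as the bid $\{j:a\}$. The value of a bundle is that of its best assignment to the bids.

An allocation $x=(x_i)$, with $x_i=(z_i,-t_i)$, is feasible in a *closed market* if $\sum_i x_i\le0$. In an *open market with float $\Phi$*, the market maker holds $\Phi$ in cash and can buy new units at price 1. Feasibility then means
$$\Phi+\sum_it_i\ \ge\ \Big\|\Big(\sum_iz_i\Big)^+\Big\|_1 .$$

The *blocking surplus* is the largest amount that a coalition could give away while doing as well with its own goods:
$$\beta(x)=\max\Big\{\sum_{i\in I}t_i' :\ I\subseteq\{1,\dots,n\},\ \sum_{i\in I}z'_i\le0,\ \ u_i(z_i',-t_i')\ge u_i(x_i)\ \ \forall i\in I\Big\}.$$
When all limits are infinite, the grand coalition shows that the traders' total utility is within $\beta(x)$ of the optimal gains from trade.

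### 3.2 Exchange Economies

There are $d$ commodities, and trades lie in $[-1,1]^d$. Each utility $u_i$ is upper semicontinuous, takes values in $\mathbb R\cup\{-\infty\}$, and has $u_i(0)=0$. An allocation is feasible if $\sum_i x_i\le0$. Here $\beta(x)$ is the supremum of those $\gamma\ge0$ for which some coalition $I$, possibly empty, has trades $y_i$ with $u_i(y_i)>u_i(x_i)$ for all $i\in I$ and $\sum_{i\in I}y_i\le-\gamma\mathbf 1$.

### 3.3 Main Theorems

A *mechanism* maps reported types to a random feasible allocation. It is *individually rational* (IR) if a truthful trader always has $u_i(x_i)\ge0$. It is *strategy-proof* (SP) if truthful reporting maximizes $\mathbb E\,\psi(u_i(x_i))$ for every bounded nondecreasing $\psi$ and all reports of the others. Deterministic and universally truthful mechanisms are special cases.

**Theorem 1.** *Consider DABC markets with $s\ge2$.*

*(a) There is $c=c(s)>0$ with the following property. If $4\le m\le cn$, every SP and IR mechanism for the closed market, or for the open market with $\Phi\le c\sqrt{nm}$, has $\mathbb E\beta\ge c\sqrt{nm}$ at some profile of asks, bids and limits.*

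*(b) Some SP and IR mechanism for the closed market has $\mathbb E\beta\le C_{m,s}\sqrt n\log^3n$ at every profile.*

*(c) If $m\le n$, some SP and IR mechanism for the open market with float $4s$ has $\mathbb E\beta\le C_s\sqrt{nm}\log^{3/2}n$ at every profile.*

**Theorem 2.** *Consider exchange economies with $d\ge2$.*

*(a) There is $c>0$ such that, for large $n$, every SP and IR mechanism has $\mathbb E\beta\ge c\sqrt n$ at some profile of continuous, convex and monotone preferences.*

*(b) Some SP and IR mechanism has $\mathbb E\beta\le C_d\sqrt n\log^3n$ at every profile.*

Özer maximizes total utility subject to the limits. The next proposition explains why a different benchmark is needed here.

**Proposition 1.** *In a closed market, every SP and IR mechanism falls short of Özer's optimum with midpoint pricing by $\Omega(n)$ at some profile.*

*Proof.* Take one kind, $N$ sellers with ask 0, and $9N$ buyers with limit $1/2$. Each buyer independently bids 1 with probability $1/9$, and $3/4$ otherwise. All midpoint prices are affordable, so the expected optimum is $N-O(\sqrt N)$.

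Let $a$ and $b$ be the average probabilities that a high and a low buyer are served. By imitating high buyers, low buyers can secure an average utility of $a/4$. Their total utility is at most their total value plus the payments of the high buyers. Hence $2a\le6b+a/2$. Supply gives $a+8b\le1$. Thus $a\le1/3$, and the expected gains are at most $N(a+6b)\le5N/6$. □

The blocking surplus has a dual description. Define the *regret* of trader $i$ at a price vector $q$ by
$$r_i(q,x_i)=\sup\big(\{0\}\cup\{t-q\cdot z:\ u_i(z,-t)\ge u_i(x_i)\}\big)$$
in a DABC market, where $q\in\mathbb R^m_+$. In an exchange economy, $q$ lies in the unit simplex and
$$r_i(q,x_i)=\sup\big(\{0\}\cup\{-q\cdot y:\ u_i(y)>u_i(x_i)\}\big).$$

**Lemma 1.** *Let $x$ be an IR allocation. Then $\beta(x)\le\sum_ir_i(q,x_i)$ for every $q$. Conversely, in an exchange economy some $q$ has $\sum_i r_i\le\beta+d$, and in a DABC market some $q\in[0,1]^m$ has $\sum_i r_i\le\beta+2s(m+1)$.*

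*Proof.* The first claim follows by valuing a coalition's trades at $q$. For the converse, let $G$ be the minimum total regret over the stated prices. Let $K_i$ consist of 0 and the trades appearing in the definition of $r_i$.

By the minimax theorem, $G$ is the supremum over $\sum_i\operatorname{conv}K_i$ of $\min_j(-y_j)$ in an exchange economy, and of $t-\|z^+\|_1$ in a DABC market. By the Shapley–Folkman lemma (Starr, 1969), each point of this sum has a representation in which all but $d$ summands lie in the sets $K_i$ themselves. Deleting an exceptional summand lowers the objective by at most 1 in the first model and by at most $2s$ in the second.

This proves the claim for exchange economies. In a DABC market, also remove the $\|z^+\|_1$ excess units from their holders and refund 1 for each. No utility decreases. □

## 4 Lower Bounds

Both constructions have two large groups of traders, each able to force a different price regime by changing $O(\sqrt n)$ reports. The first lemma turns this situation into a loss.

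### 4.1 Two Competing Groups

Let $N$ be large and $k=\lfloor\sqrt N\rfloor$. Let $I_1$ and $I_2$ be disjoint groups of $2N$ traders. Each member has one of two types, *active* or *passive*, and all other traders have fixed types. In *state* $(a,b)$, uniformly random sets of $a$ members of $I_1$ and $b$ members of $I_2$ are active. Consider the path of $12k+1$ states, in unit steps,
$$P_1=(N+3k,N-3k)\ \longrightarrow\ (N-3k,N-3k)\ \longrightarrow\ P_2=(N-3k,N+3k).$$
The distribution $\mathcal D$ chooses $P_1$, $P_2$, or a uniform state of the path, with probability $1/3$ each.

**Lemma 2.** *Let $\psi_1,\psi_2$ map trades to $[0,1]$. Suppose that each outcome at each such profile is assigned numbers $\Delta\ge0$ and $\phi_1,\phi_2\in[0,1]$. Suppose that, for a constant $\kappa$ and $h=1,2$:*

*(i) for a member $i$ of $I_h$, $\mathbb E\psi_h(x_i)$ is at least as large when she reports passive as when she reports active;*

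*(ii) $\sum_{i\in I_h}|\psi_h(x_i)-\phi_h|\le\kappa\Delta$ and $\phi_1+\phi_2\le1+\kappa\Delta/N$;*

*(iii) $\phi_h\ge1-\kappa\Delta/k$ in state $P_h$.*

*Then $\mathbb E_{\mathcal D}\Delta=\Omega(\sqrt N/\kappa)$.*

*Proof.* On the first leg of the path, let $f(a)$ and $e(a)$ be the expectations of $\phi_1$ and $\Delta$ in state $(a,N-3k)$. Both types have at least $N/2$ members in $I_1$. By (ii), the average of $\psi_1(x_i)$ over either type is within $2\kappa\Delta/N$ of $\phi_1$.

Draw a profile with $a$ active members and make a uniformly chosen one passive. The result is a uniform profile with $a-1$ active members, together with a uniformly chosen passive member. Hence (i) gives
$$f(a-1)\ \ge\ f(a)-\frac{2\kappa}{N}\big(e(a)+e(a-1)\big).$$
Sum along the leg, starting from (iii). Do the same for $\phi_2$ on the other leg, starting from $P_2$. Applying the second part of (ii) at the corner yields
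$$1\le\frac\kappa k\big(\mathbb E_{P_1}\Delta+\mathbb E_{P_2}\Delta\big)+\frac{9\kappa}N\sum_{P\text{ on the path}}\mathbb E_P\Delta\ \le\ \Big(\frac{3\kappa}k+\frac{27\kappa(12k+1)}N\Big)\mathbb E_{\mathcal D}\Delta .\qquad\square$$

### 4.2 Proof of Theorem 1(a)

Multiply all amounts of money by $10^4$. A *submarket* has four kinds: a staple $S$, a luxury $X$, and two cheap alternatives $A$ and $A'$. Its $16N+11k\le17N$ traders are listed in Table 1.

**Table 1:** One submarket. Entries marked † are present only for active traders.

| Group | Size | Owns (ask) | Bids | Limit |
|---|---|---|---|---|
| $I_1$ | $2N$ | $S$ (0) | $\{X:3000,\ A:300^\dagger\}$ | 960 |
| $I_2$ | $2N$ | none | $\{S:6000\}$, $\{X:3000,\ A':300^\dagger\}$ | 1020 |
| $J_1$ | $2k$ | none | $\{A:300,\ S:200\}$ | $\infty$ |
| $J_2$ | $2k$ | $A'$ (0) | $\{X:3000,\ S:300\}$ | 900 |
| $J_3$ | $2k$ | none | $\{S:6000\}$, $\{X:3000,\ S:300\}$ | 1030 |
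| Sellers | $5k$ | $S$ (0) | none | $\infty$ |
| Sellers | $3N$ | $S$ (60) | none | $\infty$ |
| Sellers | $N$ | $A$ (0) | none | $\infty$ |
| Sellers | $N$ | $A'$ (0) | none | $\infty$ |
| Sellers | $6N$ | $X$ (1000) | none | $\infty$ |
| Buyers | $N$ | none | $\{X:3000\}$ | $\infty$ |

Group $I_1$ can afford the luxury when the staple is expensive, and $I_2$ can afford it when the staple is cheap. A group that cannot afford it may bid up its alternative. This moves the staple price in its favor through $J_1$ or $J_2$.

The market consists of $\lfloor m/4\rfloor$ submarkets on disjoint kinds, with $N=\lfloor n/(17\lfloor m/4\rfloor)\rfloor$. This number is large when $c$ is small. The remaining traders own nothing and value nothing. The profiles of the submarkets are drawn independently from $\mathcal D$.

**Step 1: Errors.** For an outcome $x$, take $q$ from Lemma 1 and let $G=\sum_ir_i$. Put
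$$\sigma_i=t_i-q\cdot z_i,\qquad\delta_i=r_i+|\sigma_i|,\qquad Z=\sum_iz_i,\qquad\eta_j=(10^4-q_j)Z_j^++q_jZ_j^- .$$
We have $\sigma_i\le r_i$, and feasibility gives $\sum_i\sigma_i\ge\sum_j\eta_j-\Phi$. Therefore $\sum_i\delta_i\le3G+\Phi$ and $\sum_j\eta_j\le G+\Phi$.

For a submarket, let $\Delta$ be the sum of $\eta_j$ over its kinds, plus the sum of $\delta_i$ over all traders who belong to it or hold one of its goods. Each trader is counted at most $s+1$ times, so
$$\sum_{\text{submarkets}}\Delta=O(\beta+m+\Phi).\tag{1}$$

Fix one submarket, and condition on the profiles of the others. Call a trader *regular* if $\delta_i<1$. Call $q\cdot z$ the *cost* of $z$, and $v_i(\omega_i+z)-v_i(\omega_i)-q\cdot z$ its *gain*. A regular trader has three properties.

- (R1) Her trade costs less than $l_i+1$.
- (R2) No trade costing at most $l_i-1$ has a gain exceeding hers by 1 or more. Otherwise $r_i\ge1-|\sigma_i|$, because her gain is $u_i(x_i)+\sigma_i$.
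- (R3) If $q_j\ge2$, she holds no unit of $j$ whose marginal value is at most $q_j-1$. This follows from (R1) and (R2).

At most $\Delta$ of the traders counted in $\Delta$ are irregular. Total holdings of $j$ are at most its supply plus $\Delta$ if $q_j\le9999$, and at least its supply minus $\Delta$ if $q_j\ge1$. In Steps 2–4, statements about traders refer to regular traders, and counts are exact up to $O(\Delta)$. Let $c_0=c_0(s)>0$ be sufficiently small.

**Step 2: If $\Delta\le c_0N$, then $999\le q_X\le1001$ and $q_S\le61$.**

If $q_X<999$, then $7N$ traders hold $X$, whose supply is $6N$. If $q_X>1001$, at most $5N+4k$ units of $X$ are held. If $q_S>61$, at most $2N+8k$ units of $S$ are held, whereas the supply is $5N+5k$. Each case is a contradiction. By (R2), it also follows that the members of $I_2$ and $J_3$ hold $S$.

**Step 3: In state $P_1$, if $\Delta\le c_0k$, then $q_S\ge50$.**

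Suppose $q_S<50$. Only $N-3k$ traders value $A'$ and its supply is $N+2k$, so $q_{A'}<2$. The members of $J_2$ then cannot afford $X$, and they hold $S$. So do the sellers with ask 60.

- If $q_S>35$, the members of $J_3$ cannot afford $S$ together with $X$, so each holds a second $S$.
- If $q_S\le35$, the members of $I_1$ cannot afford $X$. Then $q_A\ge200$, since otherwise $N+3k$ active members would hold $A$, whose supply is $N$. Hence the members of $J_1$ hold $S$.

In both cases at least $5N+6k$ units of $S$ are held, which exceeds the supply by $k$.

**Step 4: In state $P_2$, if $\Delta\le c_0k$, then $q_S\le10$.**

Suppose $q_S>10$. Only $N-k$ traders value $A$, so $q_A<2$. The members of $J_1$ then hold $A$ and no $S$.

- If $q_S<25$, each member of $J_3$ holds $X$, and therefore only one $S$.
- If $q_S\ge25$, the members of $I_2$ cannot afford $X$ together with $S$. Then $q_{A'}\ge200$, since otherwise $N+3k$ active members would hold $A'$. Hence the members of $J_2$ hold $X$ and no $S$.

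In both cases at most $5N+4k$ units of $S$ are held, which leaves $k$ units unsold at a price above 10.

**Step 5: The hypotheses of Lemma 2.**

Let $z^1$ be the trade that sells $S$ and buys $X$, and let $z^2$ buy $S$ and $X$. Their values to $I_1$ and $I_2$ are $V_1=3000$ and $V_2=9000$. Let $\ell_h$ be the limit of $I_h$, and let $u^h$ be the utility of its passive type. Define
$$\lambda_h=\ell_h-q\cdot z^h,\qquad\phi_h=[\lambda_h],\qquad\psi_h(y)=[u^h(y)-V_h+\ell_h].$$
Condition (i) is strategy-proofness for the passive type. Steps 2–4 give $\lambda_h\ge9$ in state $P_h$ when $\Delta\le c_0k$, which proves (iii) for large $\kappa$.

For large $\kappa$, condition (ii) is trivial when $\Delta>c_0N$. Otherwise Step 2 applies, and $\lambda_1+\lambda_2=1980-2q_X<0$ gives $\phi_1+\phi_2\le1$. It remains to show that
$$|\psi_h(x_i)-\phi_h|\le\delta_i\qquad(i\in I_h).\tag{2}$$
This is clear if $i$ is irregular. For a regular $i$, put $w=u_i(x_i)-V_h+\ell_h$.

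If she holds all the goods bought in $z^h$, both types value her trade equally, and $w=\ell_h-t_i\le\lambda_h+|\sigma_i|$. If she does not, her bundle is worth at most $V_h-2700$ to either type and $t_i>-62$, so $w<0$ and $\psi_h(x_i)=0$. In both cases $\psi_h(x_i)=[w]\le\phi_h+\delta_i$.

For the other direction, we may assume $\lambda_h>r_i$. Then $w\ge\lambda_h-r_i$. Otherwise she could pay slightly more than $q\cdot z^h+r_i$ for $z^h$ and be as well off, contrary to the definition of $r_i$. This proves (2).

Lemma 2 now gives $\mathbb E\Delta=\Omega(\sqrt{n/m})$ in each submarket. By (1), $\mathbb E\beta+m+\Phi=\Omega(\sqrt{nm})$. The theorem follows for small $c$. □

### 4.3 Proof of Theorem 2(a)

It suffices to treat $d=2$. For larger $d$, let the utilities ignore the other commodities. A coalition with surplus $\gamma$ in the first two has at least $\gamma$ members, and each of them can give up a unit of every other commodity.

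Let $p:[0,1]\to[-1,1]^2$ be a continuous path that is strictly increasing in both coordinates. Extend it to $\mathbb R$ with velocity $(1,1)$. Then $u(y)=\max\{t:p(t)\le y\}$ represents a continuous, convex and monotone preference.

Let $N=\lfloor n/8\rfloor$, $g_1(t)=\frac14(\frac23-t)^+$ and $g_2(t)=\frac14(t-\frac13)^+$. Note that $g_1+g_2\ge\frac1{12}$. A member $i$ of $I=I_1\cup I_2$ has the path $p_i(t)=\alpha_i(t)\,(t-1,\ t)$, where

- in $I_1$, $\alpha_i=\frac12-g_1$ if she is active and $\alpha_i=\frac12+g_1$ if she is passive;
- in $I_2$, $\alpha_i=\frac12+g_2$ if she is active and $\alpha_i=\frac12-g_2$ if she is passive.

A further group $J$ of $4N$ traders has the path $\frac12(t,\ t-1)$. Since $\frac13\le\alpha_i\le\frac23$ and $|\alpha_i'|\le\frac14$, all coordinates are strictly increasing and 1-Lipschitz. Any remaining traders have utility $\min(y_1,y_2)$, so IR makes their trades nonnegative.

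For an outcome $x$, take $q=(\theta,1-\theta)$ from Lemma 1 and let $\Delta=\sum_ir_i\le\beta+2$. Put $U_i=[u_i(x_i)]$, so that $x_i\ge p_i(U_i)$. The number $w_i=q\cdot p_i(U_i)$ equals $\alpha_i(U_i)(U_i-\theta)$ on $I$ and $\frac12(U_i-1+\theta)$ on $J$.

Feasibility gives $\sum_{I\cup J} w_i\le0$. If $w_i<0$, then $U_i<1$ and slightly later points of the path are strictly preferred to $x_i$, so $r_i\ge-w_i$. Hence $\sum|w_i|\le2\Delta$, and
$$\sum_{i\in I}|U_i-\theta|+\sum_{i\in J}|U_i-(1-\theta)|\le6\Delta.\tag{3}$$
By (3), feasibility and the Lipschitz property,
$$H\cdot(\theta-1,\ \theta)=\sum_{i\in I}p_i(\theta)+\sum_{i\in J}p_i(1-\theta)\le6\Delta\,\mathbf 1,\qquad H=\sum_{i\in I}\big(\alpha_i(\theta)-\tfrac12\big).\tag{4}$$

Set $\psi_1=[3u-2]$ and $\phi_1=[3\theta-2]$ for $I_1$, and $\psi_2=1-[3u]$ and $\phi_2=1-[3\theta]$ for $I_2$. The two paths of $I_1$ coincide for $t\ge\frac23$, and those of $I_2$ coincide for $t\le\frac13$. Thus $\psi_h$ is the same function of the trade for both types of $I_h$. Applying SP to both types shows that a member's $\mathbb E\psi_h$ does not depend on which of the two she reports. This is (i).

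Condition (ii) follows from (3) and $\phi_1+\phi_2\le1$. In state $P_1$ we have $H\le-k/2$, so (4) gives $1-\theta\le12\Delta/k$. In state $P_2$ we have $H\ge k/2$, so $\theta\le12\Delta/k$. This is (iii), and Lemma 2 completes the proof. □

## 5 Solution Methods

The mechanisms have three components: a family of tariffs, a strategy-proof rule for selecting one, and a procedure that raises a small working stock. We assume that $n$ is large, since otherwise no trade is needed.

In a DABC market some kinds are declared *tradable*. Throughout this section, trades, prices and regrets refer to those kinds only. Prices range over $[0,3]$ for each tradable kind, and over the unit simplex in an exchange economy. Put $B=5s$ in the first model and $B=d$ in the second. Hidden constants depend only on $B$, except in Lemma 5, where they may also depend on $d$.

### 5.1 Tariffs

For a price $q$ and a fee $\tau>0$, the *menu* $(q,\tau)$ contains the zero trade together with

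- the trades $(z,-t)$ with $\|z\|_1\le2s$ and $t=q\cdot z+\tau$, in a DABC market;
- the trades $y$ with $q\cdot y\le-\tau$, in an exchange economy.

A trader chooses her best trade, with ties broken by a fixed rule. Her choice has $\ell_1$-norm at most $B$, and her regret at any IR trade is at most $B$.

Use the standard triangulation of the price set on the grid of mesh $1/n$. A *tariff* $\theta$ consists of one simplex, with a fee and a probability for each of its vertices. Fees are powers of two in $[1/n,B]$, and probabilities are multiples of $n^{-2}$. The set $\Theta$ of tariffs satisfies $\ln|\Theta|=O(d\log n)$.

Each trader draws an independent uniform *label* in $[0,1]$, which assigns her to a vertex with the given probabilities. Let $y_i(\theta)$ be her choice from the menu of that vertex. Let $r_i(\theta)$ be the regret of this choice at the first vertex of the simplex.

**Lemma 3.** *Let $T\ge1$ and $0\le M<T$. In a DABC market with $M>0$, assume that every tradable kind has at least $T$ owners. Then one of the following holds.*

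*(a) Some price $q$ has $\sum_ir_i(q,0)=O(T\log n)$.*

*(b) Some tariff has $\mathbb E\sum_ir_i(\theta)=O(T\log n)$, and $\mathbb E\sum_iy_i(\theta)$ is within $\ell_1$-distance $O(1)$ of a vector $Y$ of the following form. In an exchange economy, $Y\le-T\mathbf 1$. In a DABC market, $Y=(Z,-t)$ with $Z\le-M\mathbf 1$ and $t\ge T-3mM$.*

*Proof.* At a vertex $q$, put $e_i=r_i(q,0)$. Let $\tau(q)$ be the least power of two $\tau\ge1/n$ with $\tau\,|\{i:e_i>\tau\}|\ge T$, or $\infty$ if there is none. Splitting the integral at powers of two gives
$$\sum_i\min(\tau(q),e_i)=\int_0^{\tau(q)}|\{i:e_i>a\}|\,da=O(T\log n).\tag{5}$$
If some $\tau(q)$ is infinite, this is (a).

Otherwise offer the menu $(q,\tau(q))$. Every trader with $e_i>\tau(q)$ pays the fee, so the fees total at least $T$. A trader's regret is at most $\tau(q)$, or else the menu would contain a better trade. It is also at most $e_i$. Thus (5) bounds the total regret. Moving the price within a simplex changes each regret, and the cost of each trade, by $O(1/n)$.

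Interpolate the total trade linearly between the vertices, obtaining $Y(q)$. For any continuous field $F$ on the price set, some $q^*$ maximizes $q\cdot F(q^*)$ over that set. This follows from Brouwer's theorem, applied to the projection of $q+F(q)$ onto the set.

In an exchange economy, take $F=Y$. Every coordinate of $Y(q^*)$ is at most $q^*\cdot Y(q^*)\le-T+O(1)$.

In a DABC market, take $F=Z+M\mathbf 1$. If $F_j(q^*)>0$, then $q_j^*=3$, so $q^*$ is a mixture of vertices with $q_j=3$. At such a vertex, nobody who pays the fee keeps a unit of $j$, and hence $Z_j\le0$. If $M>0$, at least $T$ owners of $j$ have $e_i\ge2$. Then $\tau\le1$, all of them sell, and $Z_j\le-T$. In both cases $F_j(q^*)\le0$, a contradiction. Therefore $F(q^*)\le0$ and $q^*\cdot F(q^*)=0$. Total payments are at least
$$q^*\cdot Z(q^*)+T-O(1)\ \ge\ T-3mM-O(1).$$

The barycentric coordinates of $q^*$, rounded to multiples of $n^{-2}$, define the required tariff. □

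### 5.2 Selecting a Tariff

To *serve* trader $i$ under $\theta$ is to give her $y_i(\theta)$. Fix the labels and a set $I$ of participants.

**Lemma 4.** *Let $R\ge2$ satisfy $R^2\ge16Bn\ln(n^2|\Theta|)$. For $J\subseteq I$, let $D_J(\theta)$ be a score that depends only on the reports of $J$ and changes by at most $2B$ when a trader is removed. Assume that*

*(i) if $D_I(\theta)\le3R$, it is feasible to serve all participants except any set of at most $R$;*

*(ii) it is feasible to serve any one participant alone, under any tariff.*

*Then there is a feasible SP and IR rule with the following property. If some tariff has $D_I\le R$, then with probability at least $1-3/n$ all but $R$ participants are served under one tariff with $D_I\le3R$.*

*Proof.* Put $\varepsilon=R/(16Bn)$, and define
$$\mu_J(\theta)=\frac{e^{-\varepsilon D_J(\theta)}}{e^{-2\varepsilon R}+\sum_{\theta'}e^{-\varepsilon D_J(\theta')}},\qquad\pi=\Big(1-\frac1n\Big)\mu_I,\qquad\nu_i=\Big(1-\frac1n\Big)e^{-4B\varepsilon}\mu_{I\setminus\{i\}} .$$
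Removing a trader changes $\mu_J(\theta)$ by a factor of at most $e^{4B\varepsilon}$. Hence
$$1-\frac R{2n}\le\frac{\nu_i(\theta)}{\pi(\theta)}\le1 .$$
Call $\theta$ *safe* if $D_I(\theta)\le3R$. The unsafe tariffs have total $\mu_I$-mass at most $|\Theta|e^{-\varepsilon R}\le n^{-2}$. The rule chooses among the following disjoint events.

- For each safe $\theta$, with probability $\pi(\theta)$, everyone outside a random set is served under $\theta$. To draw this set, lay intervals of lengths $1-\nu_i(\theta)/\pi(\theta)$ end to end, and take the traders whose intervals meet a uniformly shifted copy of $\mathbb Z$. There are at most $R/2+1\le R$ of them.
- For each unsafe $\theta$ and each $i$, with probability $\nu_i(\theta)$, only $i$ is served under $\theta$.
- With the remaining probability, nobody is served.

The first two cases have total probability at most $(1-1/n)+n\cdot n^{-2}=1$. All outcomes are feasible by (i) and (ii).

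Trader $i$ is served under $\theta$ with probability exactly $\nu_i(\theta)$, which does not depend on her report. She therefore receives her best trade from a random menu whose distribution she cannot affect. This proves SP and IR.

If some score is at most $R$, the term $e^{-2\varepsilon R}$ is at most an $n^{-2}$ fraction of the denominator of $\mu_I$. The safe tariffs then have $\pi$-mass at least $(1-1/n)(1-2/n^2)\ge1-3/n$. □

### 5.3 Raising a Working Stock

Condition (ii) of Lemma 4 requires a stock large enough for one trade. In a closed market, this stock must come from the traders. A trade is *acceptable* to $i$ if her utility for it is nonnegative.

**Lemma 5.** *Let $R=C\sqrt n\log^2n$, where $C=C(d,B)$ is sufficiently large. There is an SP and IR procedure that involves at most $R$ traders, chosen independently of the reports, and either makes no trade or has total trade at most $-B\mathbf 1$. It achieves the latter with probability at least $1-1/n$ whenever the traders have acceptable trades $y_i\in[-B,B]^d$ with $\sum_iy_i\le-R\mathbf 1$.*

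*Proof.* A *plan* consists of compact sets of trades, called *cells*, a positive integer quota $h_c$ for each cell $c$, and an adaptive rule that calls each cell at most $h_c$ times. A call returns a point of the cell. The plan is *valid* if the returned points sum to at most $-B\mathbf 1$, however they are chosen. We first construct a valid plan from the $y_i$, and then show how to find and execute one.

*Cells.* Let $\|\cdot\|$ be the norm whose unit ball is
$$K=\sum_i[-y_i,y_i]+[-R,R]^d .$$
By Auerbach's lemma, there are linear functionals $f_1,\dots,f_d$ of dual norm 1 with $\|y\|\le\sum_j|f_j(y)|$ for all $y$. Dual norm 1 implies $\sum_i|f_j(y_i)|\le1$.

Round their coefficients to multiples of $n^{-2}$. Since $K$ lies in a cube of side $O(n)$, each functional changes by $O(1/n)$ in dual norm. The result is a matrix $\Gamma$, with entries in $[-1,1]$, such that
$$\|y\|\le2d\,\|\Gamma y\|_\infty\quad\text{for all }y,\qquad\sum_i\|\Gamma y_i\|_\infty\le2d .$$
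Let $a_i$ be the least power of two that is at least $\max(\|\Gamma y_i\|_\infty,1/n)$. Then $\sum_ia_i\le6d$. In the grid of side $a_i/(48d^2)$, take a closed cube containing $\Gamma y_i$. Let the cell $c(i)$ be its preimage in $[-B,B]^d$. This cell is convex, and in the norm $\|\cdot\|$,
$$\sum_i\operatorname{diam}c(i)\le\tfrac14.\tag{6}$$
At most $Q=O(\log n)$ distinct cells occur. They belong to a family $\mathcal C$ of size $n^{O(1)}$ that does not depend on the profile. Let $n_c=|\{i:c(i)=c\}|$.

*A valid plan.* Put $\rho_0=C_1\log^2n/R$, $\rho_j=2^{-j}\rho_0$ and $e_0=\rho_0R\mathbf 1$. Round $j$ starts with a vector $e_j\in\rho_jK$. Write
$$e_j=\rho_j\Big(\sum_i\alpha_iy_i+b\Big),\qquad|\alpha_i|\le1,\quad\|b\|_\infty\le R .$$
The weights $w_i=\rho_j(1-\alpha_i)$ lie in $[0,2\rho_j]$ and satisfy $e_j+\sum_iw_iy_i\le0$. Let $W_c$ be the total weight assigned to $c$, and let $\bar y_c\in c$ be the corresponding weighted mean.

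Call each cell $\lfloor W_c\rfloor$ times. Let $e_{j+1}$ be the sum of the differences between the returned points and their means $\bar y_c$. By (6), $\|e_{j+1}\|\le\rho_{j+1}$. The points returned in this round sum to at most
$$\sum_iw_iy_i+e_{j+1}+BQ\mathbf 1\ \le\ e_{j+1}-e_j+BQ\mathbf 1 .$$
After $O(\log n)$ rounds we have $\|e_j\|_\infty\le1$. The overall sum is then at most $\big(O(\log^2n)-C_1\log^2n\big)\mathbf 1$, which is at most $-B\mathbf 1$ for large $C_1$. The plan is therefore valid with quotas $h_c=\lfloor4\rho_0n_c\rfloor$. Cells with quota zero are omitted.

*The procedure.* Let $\Lambda=C_2\log n$. Draw $Q+1$ disjoint random batches of $\lceil80\Lambda\rho_0n\rceil$ traders. Together they contain $O(n\log^4n/R)\le R$ traders. Say that a trader *accepts* a cell if it contains a trade acceptable to her.

The first batch never trades. Using its reports, choose by a fixed rule a valid plan with at most $Q$ cells from $\mathcal C$, in which each cell $c$ is accepted by at least $9\Lambda h_c$ members of that batch. Assign a separate batch to each cell. If the batch of every cell $c$ contains at least $h_c$ acceptors, execute the plan. Each call goes to the next acceptor in index order, who takes her best trade in the cell. In all other cases, make no trade.

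Once a trader has declared acceptance, the rest of her report does not affect whether she is called. If she declines, she receives zero. The procedure is thus SP and IR.

For a cell, let $\mu$ be the expected number of acceptors in a batch. Chernoff bounds hold for sampling without replacement (Hoeffding, 1963). For large $C_2$, they show that with probability at least $1-1/n$, every batch has between $\mu/2-\Lambda$ and $2\mu+\Lambda$ acceptors of every cell in $\mathcal C$. The cells constructed above have $\mu\ge20\Lambda h_c$, so some plan is chosen. The cells of any chosen plan have $\mu\ge4\Lambda h_c$, so that plan is executed. □

## 6 Performance of the Mechanisms

Algorithm 1 combines the components. Traders used in Steps 1 and 2 take no further part.

**Algorithm 1** ClearMarket

1. In a closed DABC market, sample $n_0=\lceil\sqrt n\rceil$ traders. Declare a kind tradable if at least $4Tn_0/n$ of them own it. In the other settings, everything is tradable.
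2. Unless the market is open, run the procedure of Lemma 5. Stop if it makes no trade.
3. Draw the labels and run the rule of Lemma 4 on the remaining traders.

Roles are assigned independently of the reports, and each report is used only in the trader's own step. The mechanism is therefore SP and IR.

The following estimate controls the labels. For a fixed tariff, let $W$ be the $\ell_1$-distance of $\sum_i(y_i(\theta),r_i(\theta))$ from its expectation. Independence and the Cauchy–Schwarz inequality give $\mathbb EW\le2B\sqrt{(d+1)n}$. One label changes $W$ by at most $4B$. By the bounded differences inequality (McDiarmid, 1989), with probability at least $1-1/n$,
$$W=O\big(\sqrt{dn}+\sqrt{n\log n}\big).\tag{7}$$
This is at most $R$ for both choices of $R$ below. In both proofs, $L$ is a sufficiently large constant multiple of $T\log n$.

*Proof of Theorem 1(c).* Take $R=C\sqrt{nm\log n}$ with $C=C(s)$ large, $M=0$, $T=(B+5)R$, and
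$$D_J(\theta)=\Big(\big\|\big(\textstyle\sum_Jz_i(\theta)\big)^+\big\|_1-\sum_Jt_i(\theta)+(B+3)R\Big)^++\Big(\sum_Jr_i(\theta)-L\Big)^+ .$$
A score of at most $3R$ leaves the market maker at least $BR$ after buying all missing units. This covers the omission of any $R$ traders. Serving one trader alone costs at most $s$ for new units and $3s$ in payments, which the float covers. Thus Lemma 4 applies.

In case (a) of Lemma 3, every IR outcome has total regret $O(T\log n)$. In case (b), by (7), some tariff has score zero with probability at least $1-1/n$. Lemma 4 then gives an outcome with total regret at most $L+3R+BR$, except with probability $3/n$. Since $\beta\le Bn$ always, Lemma 1 yields $\mathbb E\beta=O(R\log n)$. □

*Proof of Theorems 1(b) and 2(b).* Constants may now depend on $d$ and $B$. Take $R$ as in Lemma 5, $M=(2B+5)R$, $T=3dM$, and
$$D_J(\theta)=\Big\|\Big(\textstyle\sum_Jy_i(\theta)+(B+3)R\mathbf 1\Big)^+\Big\|_1+\Big(\sum_Jr_i(\theta)-L\Big)^+ .$$
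A score of at most $3R$ implies that the total trade is at most $-BR\mathbf 1$, which gives condition (i) of Lemma 4. The stock raised in Step 2 gives condition (ii). Hence the mechanism is always feasible.

In a DABC market, $Tn_0/n\ge\log^2n$. By Chernoff bounds, with probability at least $1-1/n$, every tradable kind has at least $2T$ owners and every other kind has at most $8T$. Condition on such a sample. The traders outside it satisfy the hypothesis of Lemma 3.

In case (a) of that lemma, their total regret is $O(T\log n)$ at any IR outcome. In case (b), by (7), some tariff satisfies
$$\sum_iy_i(\theta)\le-(2B+3)R\mathbf 1,\qquad\sum_ir_i(\theta)\le L\tag{8}$$
with probability at least $1-1/n$ over the labels. In particular, the acceptable trades required by Lemma 5 exist, and Step 2 succeeds with probability at least $1-1/n$.

After the at most $R$ traders of Step 2 are removed, (8) still gives score zero. By Lemma 4, with overall probability $1-O(1/n)$, the total regret at some price $q$ is $L+O(R)$. Together with Lemma 1, this proves Theorem 2(b).

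For Theorem 1(b), it remains to account for the kinds that are not tradable. Give them price zero. In any coalition trading its own goods, at most $8m(s+1)T$ members own or acquire such a kind. Each of these members, and each trader sampled in Step 1, contributes at most $4s$ to $\sum(t_i'-q\cdot z_i')$. Every other member contributes at most her regret on the tradable kinds. Since $\sum t_i'\le\sum(t_i'-q\cdot z_i')$, we obtain $\mathbb E\beta=O(R\log n)=O(\sqrt n\log^3n)$. □

## 7 Discussion and Conclusion

This study shows that $\sqrt n$ is, up to logarithmic factors, the smallest worst-case blocking surplus compatible with strategy-proofness and individual rationality. This holds for DABC markets with a fixed number $m\ge4$ of kinds and a fixed bundle size $s\ge2$, and for exchange economies with bounded trades and fixed $d\ge2$. In open markets, the dependence on $m$ is determined as well.

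The loss is caused by incentives. If types are known, apply Lemma 3 with $M=0$ and $T$ a large multiple of $m$. In case (a), make no trade. In case (b), assign the traders to vertices by the Shapley–Folkman lemma and buy back the $O(m)$ excess units at price 1. Either way, the allocation is IR, feasible in the closed market, and has $\beta=O(m\log n)$.

The results have limits. The lower bounds concern the core, and they do not rule out faster convergence to Pareto efficiency alone. Theorem 1(a) does not cover mechanisms that are truthful only for risk-neutral traders. The mechanisms of Section 6 establish the rate, but they are not claimed to be universally truthful or computationally practical. Two questions remain open: the optimal dependence on $m$ in a closed market, and the optimal rate of convergence to Pareto efficiency under spending limits.

## References

Anderson, R. M. (1978). An elementary core equivalence theorem. *Econometrica*, 46(6):1483–1487.

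Barberà, S. and Jackson, M. O. (1995). Strategy-proof exchange. *Econometrica*, 63(1):51–87.

Córdoba, J. M. and Hammond, P. J. (1998). Asymptotically strategy-proof Walrasian exchange. *Mathematical Social Sciences*, 36(3):185–212.

Debreu, G. (1951). The coefficient of resource utilization. *Econometrica*, 19(3):273–292.

Dobzinski, S., Lavi, R., and Nisan, N. (2012). Multi-unit auctions with budget limits. *Games and Economic Behavior*, 74(2):486–503.

Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3):665–681.

Goldberg, A. V., Hartline, J. D., Karlin, A. R., Saks, M., and Wright, A. (2006). Competitive auctions. *Games and Economic Behavior*, 55(2):242–269.

Hashimoto, T. (2018). The generalized random priority mechanism with budgets. *Journal of Economic Theory*, 177:708–733.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

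Hurwicz, L. (1972). On informationally decentralized systems. In McGuire, C. B. and Radner, R., editors, *Decision and Organization*. North-Holland.

Kannan, S., Morgenstern, J., Rogers, R., and Roth, A. (2018). Private Pareto optimal exchange. *ACM Transactions on Economics and Computation*, 6(3–4).

Kovalenkov, A. (2002). Simple strategy-proof approximately Walrasian mechanisms. *Journal of Economic Theory*, 103(2):475–487.

McAfee, R. P. (1992). A dominant strategy double auction. *Journal of Economic Theory*, 56(2):434–450.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In *Proceedings of FOCS*, pages 94–103.

Özer, A. H. (2019). A double auction based mathematical market model and heuristics for internet-based secondhand durable good markets. *Computers & Operations Research*, 111:116–129.

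Roth, A. E. (1982). The economics of matching: Stability and incentives. *Mathematics of Operations Research*, 7(4):617–628.

Rustichini, A., Satterthwaite, M. A., and Williams, S. R. (1994). Convergence to efficiency in a simple market with incomplete information. *Econometrica*, 62(5):1041–1063.

Segal-Halevi, E., Hassidim, A., and Aumann, Y. (2018a). MUDA: A truthful multi-unit double-auction mechanism. In *Proceedings of AAAI*. arXiv:1712.06848.

Segal-Halevi, E., Hassidim, A., and Aumann, Y. (2018b). Double auctions in markets for multiple kinds of goods. In *Proceedings of IJCAI*. arXiv:1604.06210.

Shapley, L. S. and Shubik, M. (1966). Quasi-cores in a monetary economy with nonconvex preferences. *Econometrica*, 34(4):805–827.

Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1):25–38.

Zheng, Y., Cheng, Y., Xu, C., and Deng, X. (2024). Mechanism design for exchange markets. arXiv:2410.07023.
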